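# Identifying the Causal Effect of a Given Cross-World Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-world policy assigns treatments using values that arise while it runs and values that would have arisen without it. Existing completeness theorems for policies concern a whole class: when the criterion fails, *some* policy with the stated inputs has an unidentified response. We give necessary and sufficient conditions for identifying the response to *each individual* policy, deterministic or randomized, that consults every variable in at most one world. The result holds for all finite state spaces, all hidden-variable graphs and any collection of observational and experimental distributions. The conditions can be checked in time polynomial in the graph and the policy's joint table. We also give the complete criterion when no cross-world independence is assumed.

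## 1 Introduction

A policy is a sequence of rules that choose treatments from earlier information. Its response, the outcome distribution it would produce, is identified if the causal graph and the available distributions determine it. Graphical criteria are known for ordinary regimes (Tian, 2008), path-specific regimes (Shpitser & Sherman, 2018) and regimes that use the natural value of treatment (Richardson & Robins, 2013; Sani et al., 2020). Weber et al. (2020) introduced *cross-world policies*, whose rules may also consult covariates from the world in which the policy is never run. Their Theorem 2 states three graphical conditions as necessary and sufficient for identification.

These criteria look at which inputs a rule has, and not at what it does with them. They therefore cannot be necessary for a given policy. The rule "keep the natural treatment" has response $p(Y)$ in every graph, including the graph $A\to Y$, $A\leftrightarrow Y$, which violates the second condition of Weber et al. The completeness proofs in this literature choose an unfavourable policy along with the counterexample. An analyst usually has one policy in hand.

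General counterfactual algorithms (Shpitser & Pearl, 2007; Correa et al., 2021; Raghavan & Bareinboim, 2026) do not settle this question. They treat the probability of a conjunction of counterfactual events. A policy response is a weighted sum of such probabilities, and the sum can be identified when no summand is. Context-specific methods (Tikka et al., 2019; *Causal identification that leverages context*, 2027) and sequential randomization assumptions (Díaz et al., 2026) give sufficient conditions.

We give a criterion that is necessary and sufficient policy by policy (Theorem 1). To our knowledge it is new even for ordinary dynamic regimes. We rewrite the response in a normal form and prove that unidentified terms of this form can never cancel. The one restriction on the policy is that each variable is consulted in at most one world. Weber et al. impose this within each rule, and we impose it across rules. Proposition 1 shows that otherwise the graph and the policy do not determine the answer.

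### 1.1 Instances of Policy-Specific Identification

Each example follows from Theorem 1 with observational data. In each, policies with the same available inputs receive different answers.

- **Shifting policies.** Take $L\to M\to A\to Y$ with $L\leftrightarrow A$ and $L\leftrightarrow Y$. Assign dose $c$ with probability $f(c\mid a)$ when the natural dose is $a$. The response is identified exactly when, for every $c$, $f(c\mid a)$ is the same for all $a\ne c$.
- **Replacement policies.** Take $A_1\to L\to A_2\to Y$ with $L\to Y$, where $A_1,A_2$ range over at least three advertisements. Replacing $a$ by $b$ whenever $a$ would have been shown in the natural world is not identified. It becomes identified if users whose first advertisement was replaced receive a fixed second one.
- **Ordinary regimes.** Take binary variables with $A\to Y$, $Y\leftrightarrow L_1\leftrightarrow L_2\leftrightarrow A$ and an isolated covariate $M$. The distribution $p(Y(a),L_1,L_2,M)$ is not identified, nor is the response to "treat if $L_1=L_2=1$". The response to "assign $L_1$ if $M=0$, and $L_2$ otherwise" is identified.

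## 2 Preliminaries

Each variable $V\in\mathbf V$ has a finite state space $\mathcal X_V$ with at least two elements. In each state space we fix a default value $0$ and a self-map $\sigma$ without fixed points.

### 2.1 ADMGs and Causal Models

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on $\mathbf V$ with a fixed topological order $<$. A set is *connected* if the bidirected edges within it connect it. The *districts* $\mathcal D(C)$ of a set $C$ are its maximal connected subsets.

A *model* consists of random response functions $R_V:\mathcal X_{\mathrm{pa}(V)}\to\mathcal X_V$. They are generated from independent exogenous variables, and $R_U,R_V$ may share one only if $U\leftrightarrow V$. We require $p(\mathbf V)>0$. This is the usual structural equation model with independent errors and hidden variables. Response functions in distinct districts of any set are independent.

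### 2.2 Kernels and Hedges

For $C\subseteq\mathbf V$, the distribution of $C$ under intervention on all other variables is

$$Q[C](v)=P\big(R_V(v_{\mathrm{pa}(V)})=v_V\text{ for all }V\in C\big)=\prod_{D\in\mathcal D(C)}Q[D](v).$$

The data are the kernels $Q[\mathbf V\setminus Z]$ for $Z$ in a given family $\mathcal Z$. Observational data correspond to $\mathcal Z=\{\emptyset\}$. A quantity is *identified* if it agrees in any two models with the same data.

Let $D$ be nonempty and connected. Adapting Shpitser & Pearl (2006), a *hedge over $D$* is a connected set $F\supseteq D$ in which every vertex of $F\setminus D$ has a child in $F$. A union of hedges over $D$ is again one. Call $D$ *accessible* if, for some $Z\in\mathcal Z$, the set $\mathbf V\setminus Z$ contains $D$ and no other hedge over $D$. This is the condition of Lee et al. (2019) and Kivva et al. (2022). The next lemma goes back to Tian & Pearl (2002). All proofs are in the Appendix.

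**Lemma 1.** *Accessibility can be tested in polynomial time. If $D$ is accessible, then $Q[D]$ is identified.*

### 2.3 Edge Interventions

Fix treatments $\mathbf A$, inputs $\mathbf W\supseteq\mathbf A$ and a nonempty outcome set $\mathbf Y\subseteq\mathbf V\setminus\mathbf A$. For $T\subseteq\mathbf W$, let $S(T)$ be the smallest set that contains $\mathbf Y\cup T$ and all non-treatment parents of its members.

An *edge term* $t=(T,w,e)$ consists of:

- a set $T$ with $S(T)\cap\mathbf W=T$, for which we write $S_t=S(T)$;
- values $w\in\mathcal X_T$;
- a label $e_{AV}\in\mathcal X_A$ on each edge $A\to V$ with $A\in\mathbf A$ and $V\in S_t$.

The labels define an edge intervention (Shpitser & Tchetgen Tchetgen, 2016). For $v\in\mathcal X_{S_t}$, let $x_V(v,e)$ give each treatment parent of $V$ its label and each other parent its value in $v$. By acyclicity, the equations $R_V(x_V(v,e))=v_V$, $V\in S_t$, have a unique solution $(V^e)_{V\in S_t}$. Let $H_t(y)$ be the event that this solution equals $w$ on $T$ and $y$ on $\mathbf Y$. Thus

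$$1[H_t(y)]=\sum_{v:\,v_T=w,\ v_{\mathbf Y}=y}\ \prod_{V\in S_t}1[R_V(x_V(v,e))=v_V].\tag{1}$$

## 3 Identification of a Given Cross-World Policy

We expand the response twice. The first expansion detects whether it needs one mechanism at two different arguments. If it does not, the second expresses it through edge interventions.

### 3.1 Cross-World Policies: Formal Definitions

For an assignment $c\in\mathcal X_{\mathbf A}$, each variable has a natural copy $V^0$ and a policy copy $V^1$. The *0-port* of a variable $U$ is $U^0$. Its *1-port* is the *decision* $c_U$ if $U\in\mathbf A$, and is $U^1$ otherwise. The copy $V^i$ equals $R_V$ evaluated at the $i$-ports of the parents of $V$.

For each $V\in\mathbf W$, one of $V^0,V^1$ is designated as its *read copy*. A *policy* $f$ consists of probability kernels $f_A(c_A\mid w_{\le A},c_{<A})$ for $A\in\mathbf A$, where $w$ lists the values of the read copies. Rules may ignore arguments, so assuming $\mathbf A\subseteq\mathbf W$ loses nothing. The *table* of $f$ is $\Pi(c,w)=\prod_A f_A(c_A\mid w_{\le A},c_{<A})$. Its response is

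$$p(\mathbf Y(f)=y)=E[g_y],\qquad g_y=\sum_{c,w}\Pi(c,w)\,1[\mathbf Y^1=y\text{ and the read copies equal }w\text{, under }c].\tag{2}$$

The response is identified if (2) is identified for every $y$. Reading only policy copies gives ordinary regimes and modified treatment policies. Reading $A^0$ gives shift interventions on the treated.

### 3.2 Graphical Representations of a Policy

**Contexts.** Form a twin graph (Balke & Pearl, 1994) on the copies and decisions, with edges into $V^i$ from the $i$-ports of the parents of $V$. Fix $T\subseteq\mathbf W$.

- A node is *live* if it belongs to $\mathbf Y^1$, is the read copy of a member of $T$, or is an ancestor of such a node.
- A node is *pinned* if it belongs to $\mathbf Y^1$ or has a live child.

Let $J$ be the set of treatments with live decisions, and $T^\circ$ the set of members of $T$ whose read copy is not pinned. Whether a node of $V$ is pinned, and whether $V\in J$, depend only on the members of $T$ later than $V$.

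Given $c\in\mathcal X_J$, the *reference value* of $V\in\mathbf W$ is $\rho_V=\sigma(c_V)$ if $V\in J$, and $\rho_V=0$ otherwise. A *context* is a triple $q=(T,w,c)$, with $w\in\mathcal X_T$ and $c\in\mathcal X_J$, such that

1. $T$ contains every input whose read copy is pinned, and
2. $w_V\ne\rho_V$ for every $V\in T^\circ$.

Let $E_q(y)$ be the event that $\mathbf Y^1=y$ and the read copies of $T$ equal $w$, under $c$. The *weight* of $q$ is a mixed difference of the table:

$$\kappa(q)=\sum_{c'\in\mathcal X_{\mathbf A\setminus J}}\ \sum_{I\subseteq T^\circ}(-1)^{|I|}\,\Pi\big((c,c'),(w_{T\setminus I},\rho_{I\cup(\mathbf W\setminus T)})\big).\tag{3}$$

**Lemma 2.** *For every $y$, $g_y=\sum_q\kappa(q)\,1[E_q(y)]$.*

Within a context we make the following definitions, in topological order.

- A variable $V$ is *displaced* if $V^1$ is live and some parent of $V$ is not concordant.
- A non-treatment with a live 1-port is *concordant* if it is not displaced.
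- A treatment $A\in J$ is *concordant* if it is not displaced, $A\in T$ and $w_A=c_A$.

The policy copy of a treatment is never pinned. A displaced treatment therefore has read copy $A^1$ and lies in $T^\circ$. Induction along the order gives:

(∗) On $E_q(y)$, the two ports of a concordant variable are equal. If $V^1$ is live and $V$ is not displaced, its two copies have the same argument and the same value.

We call $q$ *doubled at $V$* if $V$ is displaced and $V^0$ is live.

**From contexts to edge terms.** Suppose $q$ is not doubled at any variable. Let $S$ be the set of variables with a live copy, and put $T'=S\cap\mathbf W$. For each extension $w'$ of $w$ to $T'$, define labels $e$ as follows: a treatment edge $A\to V$ with $V\in S$ gets $c_A$ if $V^1$ is live, and $w'_A$ otherwise. Then

$$1[E_q(y)]=\sum_{w'}1[H_{(T',w',e)}(y)].\tag{4}$$

A *leaf* of an edge term $t=(T,w,e)$ is a member of $T\setminus\mathbf Y$ that is a treatment or has no child in $S_t$. If a leaf $V$ is a treatment with a child in its own district of $S_t$, let $U$ be the first such child and put $\rho^t_V=\sigma(e_{VU})$. For every other leaf put $\rho^t_V=0$. The term is *reduced* if $w_V\ne\rho_V^t$ at every leaf. If instead $w_V=\rho^t_V$ at a leaf $V$, we rewrite

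$$1[H_t(y)]=1[H_{t-V}(y)]-\sum_{a\ne\rho^t_V}1[H_{t[V:=a]}(y)].\tag{5}$$

Here $t-V$ removes $V$ from $T$ and restricts $w$ and $e$ accordingly, and $t[V:=a]$ changes only $w_V$. This step extends the complementation that Shpitser & Pearl (2009) use for one binary treatment.

**Lemma 3.** *Suppose no context of nonzero weight is doubled. Apply (4) to the expansion in Lemma 2. Then apply (5), taking larger sets $T$ first and leaves in topological order, and collect equal terms. The process ends with*

$$g_y=\sum_{t\text{ reduced}}\lambda(t)\,1[H_t(y)],$$

*where $\lambda$ is linear in $\Pi$ and does not depend on $y$.*

### 3.3 Complete Identification Criteria for a Given Policy

**Theorem 1.** *The response to a policy $f$ is identified if and only if the following hold.*

1. *No context $q$ with $\kappa(q)\neq0$ is doubled.*
2. *For every $t=(T,w,e)$ with $\lambda(t)\ne0$, every $D\in\mathcal D(S_t)$ and every treatment $A$, all edges from $A$ into $D$ carry the same label. If $A\in D$, each of these labels equals $w_A$.*
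3. *For every $t$ with $\lambda(t)\ne0$, every $D\in\mathcal D(S_t)$ is accessible.*

*In that case*

$$p(\mathbf Y(f)=y)=\sum_{t=(T,w,e)}\lambda(t)\sum_{\substack{v\in\mathcal X_{S_t}\\ v_T=w,\ v_{\mathbf Y}=y}}\ \prod_{D\in\mathcal D(S_t)}Q[D](v)\Big|_{e},\tag{6}$$

*where $|_e$ sets each treatment parent of $D$ to the label on its edges into $D$.*

For a single term these obstructions are familiar. The first is a form of the recanting witness (Avin et al., 2005). The second is the recanting district of Shpitser (2013) and the inconsistent factor of Correa et al. (2021). The third is the hedge. The contribution here is the pair of expansions, together with the proof that a single obstructed term makes the whole sum unidentified.

**Corollary 1.** *The conditions of Theorem 1 are linear equations in $\Pi$ and do not depend on the state spaces of variables outside $\mathbf W$. For rational $\Pi$ they can be checked in time polynomial in the sizes of $\mathcal G$, $\mathcal Z$ and $\Pi$.*

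The assumption of independent errors can also be weakened, in the spirit of Richardson & Robins (2013). A *single-world model* is any law of the response functions with $p(\mathbf V)>0$ and the following property: for every $v\in\mathcal X_{\mathbf V}$ and every $C$, the vectors $(R_V(v_{\mathrm{pa}(V)}))_{V\in D}$, $D\in\mathcal D(C)$, are independent.

**Theorem 2.** *The response to $f$ is identified over single-world models if and only if conditions 1–3 hold and, in every $t$ with $\lambda(t)\ne0$, all labelled edges leaving the same treatment carry the same label. Formula (6) then applies.*

Finally, the joint table in Corollary 1 and the restriction to one read copy are both needed.

**Proposition 1.** *(a) If the policy is given rule by rule, deciding identification is coNP-hard, even for observational data, binary variables and deterministic rules with at most four inputs.*

*(b) There are a graph and a policy that reads both copies of some variables for which identification depends on the number of values of an unread variable. The policy can be chosen so that no single rule reads both copies.*

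## 4 Conclusion

We characterized when the response to a given cross-world policy is identified, both with and without cross-world independence. The policy enters through mixed differences of its table, and the graph through tests on the terms that survive. Continuous state spaces and policies that read both copies of a variable are outside the result. By Proposition 1, a criterion for the latter must also use the state spaces of unread variables.

## Appendix

### Proofs

**Proof of Lemma 1.** For $Z\in\mathcal Z$ disjoint from $D$, start with $C=\mathbf V\setminus Z$. Repeatedly delete a vertex of $C\setminus D$ with no child in $C$, or replace $C$ by its district $C'$ containing $D$. Neither step removes a vertex of a hedge over $D$ contained in $C$. When neither step changes $C$, it is itself a hedge. So $D$ is accessible exactly when the process ends at $D$ for some $Z$.

The kernel can be carried along. In the first step, sum $Q[C]$ over the deleted vertex. Such sums also give the kernels of the initial segments $C_{\le V}$ and $C_{<V}$. In the second step, the district factorization gives $Q[C']=\prod_{V\in C'}Q[C_{\le V}]/Q[C_{<V}]$. Every denominator is at least $p(v)>0$. ∎

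**Proof of Lemma 2.** Process the variables in (2) from last to first, splitting the sum into branches. In each branch, membership in $T$ is settled for the processed variables. Its indicator constrains $\mathbf Y^1$, the members of $T$ chosen so far and the unprocessed inputs.

On reaching $V$, we know which of its nodes are pinned. If $V$ is a treatment outside $J$, the indicator does not depend on $c_V$, so we sum the coefficient over $c_V$. If $V$ is an input with a pinned read copy, we put it in $T$. If $V$ is an input with an unpinned read copy $X$, let $h$ be the coefficient as a function of $w_V$, and use

$$\sum_a h(a)1[X=a]=h(\rho_V)+\sum_{a\ne\rho_V}\big(h(a)-h(\rho_V)\big)1[X=a].$$

The first part is a branch with $V\notin T$, and the second a branch with $V\in T^\circ$. The final terms are indexed by the contexts, and their coefficients are (3). ∎

**Proof of Lemma 3.** We first prove (4). The set $S$ contains $\mathbf Y\cup T'$ and the non-treatment parents of its members. Each member outside $\mathbf Y\cup T'$ is a non-treatment with a child in $S$. Hence $S=S(T')$. The labels are well defined: if $V^0$ is live, every treatment parent of $V$ lies in $T'$.

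By (∗), on $E_q(y)$ the live copies of each variable agree. So $E_q(y)$ is partitioned into the events $E_{w'}$ on which the live copies of $T'$ equal $w'$. We claim that on either of $E_{w'}$ and $H_{(T',w',e)}(y)$, every live copy of every $V\in S$ equals $V^e$. This makes the two events equal.

Argue by induction along the order. Non-treatment parents supply the right values by hypothesis. A treatment parent $A$ supplies $c_A$ to a live $V^1$, and this is the label. To a live $V^0$ it supplies $A^0=A^e=w'_A$. This is the label if $V^1$ is not live. If both copies are live, then $V$ is not displaced, so $A$ is concordant and $w'_A=c_A$ is again the label. This proves the claim and (4).

For a leaf $V$ we have $V\notin S(T\setminus\{V\})$, so $t-V$ is an edge term. Identity (5) follows from $\sum_a1[V^e=a]=1$.

The values $\rho^t_V$ depend only on $(T,e)$. Clearing one leaf for a fixed $(T,e)$ therefore does not restore a reference value at a leaf already cleared, and all other new terms have smaller $T$. So the process ends. Each step is linear and independent of $y$. ∎

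The next lemma gives the necessity of condition 1. The link between non-additivity across potential responses and non-identification is known for a single treatment (Koch & Imai, 2025). The work here is to isolate one context from all the others.

**Lemma 4.** *If some context of nonzero weight is doubled, the response is not identified.*

*Proof.* Let $V$ be the last variable at which a context of nonzero weight is doubled. Among the contexts of nonzero weight doubled at $V$, choose $q=(T,w,c)$ minimizing $\sum_{U\in T}2^{\mathrm{rank}(U)}$, where rank is position in the order. Liveness and related notions refer to $q$ unless stated otherwise.

*Step 1: target values.* Let $\omega_U$ be $w_U$ for $U\in T$, $\rho_U$ for $U\in\mathbf W\setminus T$, and arbitrary otherwise. Choose $\omega'_U\ne\omega_U$, taking $\omega'_U=\rho_U$ when $U\in T^\circ$. Assign targets $b$ to nodes as follows.

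- A live decision has target $c_A$.
- If $U\le V$ is displaced, its read copy (or $U^1$, if $U\notin\mathbf W$) has target $\omega_U$. Its other copy has target $\omega'_U$.
- For every other $U$, both copies have target $\omega_U$.

The ports of a concordant variable have equal targets. If $U<V$ has a live 1-port and is not concordant, its ports have different targets. This is immediate for a non-treatment. For a treatment, $b(U^0)=\sigma(c_U)$ if $U$ is displaced or outside $T$, and otherwise $b(U^0)=w_U\ne c_U$.

Let $x^i_U$ list the targets of the $i$-ports of the parents of $U$, where $x^1_U$ is defined when $U^1$ is live. For $U\le V$ with $U^1$ live, we have $x^0_U\ne x^1_U$ exactly when $U$ is displaced. If $U>V$ has two live copies, it is not displaced, so $x_U^0=x_U^1$.

*Step 2: four response profiles.* For $U\ne V$, define $r_U$ with values in $\{\omega_U,\omega'_U\}$.

- If $U<V$ and $U^1$ is live, $r_U$ takes the value $b(U^1)$ at $x^1_U$ and nowhere else.
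- If $U>V$ has a live copy $U^i$, $r_U$ takes the value $\omega_U$ at $x^i_U$ and nowhere else.
- Otherwise $r_U\equiv\omega_U$.

For $i,j\in\{0,1\}$, let $r^{ij}_V$ take values in $\{\omega_V,\omega'_V\}$. It equals $b(V^0)$ at $x^0_V$ exactly when $i=0$. It equals $b(V^1)$ at $x^1_V$ exactly when $j=0$. It equals $\omega_V$ at all other arguments. Call the four resulting profiles $r^{ij}$, and put

$$\Delta h=\sum_{i,j}(-1)^{i+j}h(r^{ij}),\qquad y=b(\mathbf Y^1).$$

By forward induction, in all four profiles *every* natural copy $U^0$ with $U<V$ takes its target. Under $r^{00}$ and $c$, every live node takes its target, so $E_q(y)$ holds at $r^{00}$.

*Step 3: isolation.* Let $\tilde q=(\tilde T,\tilde w,\tilde c)$ have nonzero weight. Under $\tilde c$, the arguments of the copies of $V$ that are live in $\tilde q$ do not depend on $i,j$. Hence $\Delta1[E_{\tilde q}(y)]=0$ unless both copies are live in $\tilde q$, they have arguments $x^0_V$ and $x^1_V$ respectively, and $E_{\tilde q}(y)$ holds at some $r^{ij}$. Assume all this, and work at that profile under $\tilde c$. By (∗), $\tilde q$ is doubled at $V$.

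We show by descending induction on $U$ that the two contexts agree at $U$, and that each live copy of $U$ and each of its parent nodes takes its target.

By the induction hypothesis, the same nodes of $U$ are pinned in both contexts. They take their targets, because each lies in $\mathbf Y^1$ or is a parent of a later live copy. In particular $\tilde c_U=c_U$ if that decision is live, so the reference values at $U$ agree. By minimality of $q$, if $U\in T$ then $U\in\tilde T$.

Suppose $U\in\tilde T\setminus T$. Its read copy is then unpinned and not live in $q$, so $U\neq V$. Its value is $\tilde w_U\ne\rho_U=\omega_U$. In each of the possible cases, however, that value is $\omega_U$:

- If $U<V$ and the read copy is $U^0$, it takes its target $\omega_U$.
- If $U<V$ and the read copy is $U^1$, then $r_U\equiv\omega_U$.
- If $U>V$ and the other copy is unpinned, then $r_U\equiv\omega_U$.
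- If $U>V$ and the other copy is pinned, that copy equals $\omega_U$. Both copies are live in $\tilde q$, which is not doubled at $U$, so they are equal by (∗).

Thus $T$ and $\tilde T$ agree at $U$, and the same copies of $U$ are live. An unpinned live copy is the read copy of a member of $T^\circ$. Its value is not $\rho_U=\omega'_U$, so it is the target $\omega_U$. All live copies of $U$ therefore take their targets, and $\tilde w_U=w_U$ if $U\in T$.

It remains to check their arguments. For $U>V$, and for $U^1$ with $U<V$, the definition of $r_U$ forces the target argument. For $U=V$ this was assumed. For $U^0$ with $U<V$ it follows from Step 2. This completes the induction.

We conclude that $\tilde q=q$. Both copies of $V$ take their targets, so $i=j=0$. By Lemma 2, $\Delta g_y=\kappa(q)\ne0$.

*Step 4: two models.* Let $\tau$ be the signed measure with mass $(-1)^{i+j}$ at $r_V^{ij}$. It gives zero mass to every event $\{R_V(x)=a\}$. Take independent response functions with full-support laws $\mu_U$, where $\mu_U$ is close to the point mass at $r_U$ for $U\ne V$. For small $\varepsilon>0$, replacing $\mu_V$ by $\mu_V+\varepsilon\tau$ gives a model with the same kernels $Q[C]$. It changes $E[g_y]$ by $\varepsilon$ times a number close to $\kappa(q)$. ∎

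For conditions 2 and 3 we perturb an independent law along connected sets, an idea Evans (2018) uses to compute tangent spaces of hidden-variable models. Below, the arguments $x_V\in\mathcal X_{\mathrm{pa}(V)}$ are free variables. They need not agree with each other or with the values $v_V$.

**Lemma 5.** *Let $p_V(v_V\mid x_V)$ be strictly positive kernels, and let $F_1,\dots,F_k$ be connected sets with a common vertex. Let $\Theta_j$ be a real function of $(v_V,x_V)_{V\in F_j}$ that sums to zero over each $v_V$. For all small $\varepsilon\ge0$ there is a model in which, for every $C$ and all $(v_V,x_V)_{V\in C}$,*

$$P\big(R_V(x_V)=v_V,\ V\in C\big)=\prod_{V\in C}p_V+\varepsilon\sum_{j:\,F_j\subseteq C}\Theta_j\prod_{V\in C\setminus F_j}p_V.\tag{7}$$

*Proof.* Each $\Theta_j$ is a finite sum of products of tables $\delta_V(v_V\mid x_V)$ that sum to zero over $v_V$. By repeating sets in the list, we may assume $\Theta_j=\prod_{V\in F_j}\delta_{jV}$.

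Let $\mu_V$ draw the values $R_V(x)$ independently from $p_V(\cdot\mid x)$. Each $\delta_{jV}$ is a multiple of a difference of two kernels. The same multiple of the difference of their laws is a signed measure $\tau_{jV}$ of total mass zero with $\tau_{jV}\{R_V(x)=a\}=\delta_{jV}(a\mid x)$.

For each $j$, choose a bidirected spanning tree of $F_j$ and put independent uniform signs on its edges. Let $s_{jV}$ be the product of the signs of that tree at $V$. Given all signs, draw the $R_V$ independently from

$$\mu_V+\sum_{j:\,V\in F_j}\varepsilon^{1/|F_j|}s_{jV}\tau_{jV}.$$

For small $\varepsilon$ these are full-support probability laws, so this is a model.

Expand the product over $V$ and average over the signs. If the vertices selecting summand $j$ form a nonempty proper subset of $F_j$, some tree edge has exactly one end among them, and the term averages to zero. Two different $j$ cannot both be selected in full, since the sets share a vertex. The joint law is therefore

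$$\bigotimes_V\mu_V+\varepsilon\sum_j\ \bigotimes_{V\in F_j}\tau_{jV}\otimes\bigotimes_{V\notin F_j}\mu_V.$$

Since each $\tau_{jV}$ has mass zero, (7) follows. ∎

**Proof of Theorem 1.** Call an edge term *good* if it meets the requirements in conditions 2 and 3, and *bad* otherwise.

*Sufficiency.* The expectation of each summand of (1) factorizes over $\mathcal D(S_t)$. For a good term, condition 2 makes the values and arguments within a district $D$ restrictions of one assignment. The factor for $D$ is then $Q[D](v)|_e$, which is identified by Lemma 1. Thus good terms have identified probabilities, and Lemma 3 gives (6).

*Necessity.* By Lemma 4 we may assume condition 1. Suppose some bad term has a nonzero coefficient. Since good terms are identified, it suffices to find two models with the same data that disagree, for some $y$, on

$$h=\sum_{\tilde t\text{ bad}}\lambda(\tilde t)\,P(H_{\tilde t}(y)).$$

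Among bad terms with nonzero coefficient, choose $t=(T,w,e)$ with $S=S_t$ maximal under inclusion. Let $D$ be a district at which it fails.

*Step 1: a test that isolates $t$.* Extend $w$ to $b\in\mathcal X_S$ and put $y=b_{\mathbf Y}$. Choose $b'_V\ne b_V$ for $V\in S$, with $b'_V=\rho^t_V$ at the leaves. Define

$$\delta_V(a\mid x)=\big(1[a=b_V]-1[a=b'_V]\big)\,1[x=x_V(b,e)].$$

A reduced term $\tilde t$ with $S_{\tilde t}=S$ has the form $(T,\tilde w,\tilde e)$. For such a term we claim

$$\sum_{v:\,v_T=\tilde w,\ v_{\mathbf Y}=y}\ \prod_{V\in S}\delta_V\big(v_V\mid x_V(v,\tilde e)\big)=1[\tilde t=t].\tag{8}$$

A nonzero summand has $x_V(v,\tilde e)=x_V(b,e)$ for all $V\in S$. So $\tilde e=e$, and the two terms have the same reference values. Every non-leaf $V\in S$ is an outcome or a non-treatment with a child in $S$, so $v_V=b_V$. At a leaf, $v_V\in\{b_V,\rho_V^t\}$, and the second value is excluded because $\tilde t$ is reduced. Hence $v=b$ and $\tilde t=t$. That summand equals one, which proves (8).

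*Step 2: a perturbation invisible in the data.* Put $\Theta_D=\prod_{V\in D}\delta_V$. The kernel $Q[C](v)$ is obtained from (7) on the *diagonal*, where $x_V=v_{\mathrm{pa}(V)}$ for all $V$.

Suppose condition 2 fails at $D$ for a treatment $A$. Apply Lemma 5 to $\Theta_D$ alone. On the diagonal, $\Theta_D\ne0$ requires $v_A$ to equal every label from $A$ into $D$. This is impossible if two labels differ. Otherwise the labels share a value $a$, with $A\in D$ and $w_A\ne a$. Then $\delta_A\neq0$ requires $v_A\in\{w_A,\sigma(a)\}$, which excludes $a$. So $\Theta_D$ vanishes on the diagonal, and the data are unchanged.

Suppose instead that $D$ is inaccessible. For each hedge $F$ over $D$ and each $U\in F\setminus D$, choose a child $U^+\in F$. Put

$$\Theta_F=\Theta_D\prod_{U\in F\setminus D}\Big(p_U(v_U\mid x_U)-1\big[v_U=\sigma\big((x_{U^+})_U\big)\big]\Big).$$

This function sums to zero over each $v_V$, $V\in F$. On the diagonal the indicators vanish, leaving $\Theta_D\prod_{U\in F\setminus D}p_U$.

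Define numbers $\gamma_F$ recursively by $\sum_{F'\subseteq F}\gamma_{F'}=1[F=D]$, where $F$ and $F'$ range over hedges over $D$. In particular $\gamma_D=1$. Apply Lemma 5 to the functions $\gamma_F\Theta_F$. For $C=\mathbf V\setminus Z$ with $Z\in\mathcal Z$, the change in $Q[C]$ is a multiple of $\sum_{F\subseteq C}\gamma_F$. This sum is empty if $D\not\subseteq C$. Otherwise it runs over the hedges inside the largest hedge in $C$. That hedge is not $D$, so the sum is zero. Again the data are unchanged.

*Step 3: the response changes.* In both cases, (1) and (7) show that $h$ changes by $\varepsilon\Psi(p)$, where $\Psi$ is affine in each kernel $p_V$. Differentiate $\Psi$ with respect to $p_V$ in the direction $\delta_V$, once for every $V\in S\setminus D$.

A term $\tilde t$ contributes to $\Psi$ only if $D\subseteq S_{\tilde t}$, and its contribution involves only kernels of $S_{\tilde t}$. It therefore survives differentiation only if $S\subseteq S_{\tilde t}$. By maximality, $S_{\tilde t}=S$. The only hedge over $D$ inside $S$ is $D$, because $D$ is a district of $S$. By (8), the derivative equals $\lambda(t)\ne0$.

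Hence $\Psi(p)\ne0$ for some strictly positive kernels $p$. The models with $\varepsilon=0$ and with small $\varepsilon>0$ have the same data and different responses. ∎

**Proof of Corollary 1.** Define $\lambda$ for every table by applying (4) and (5) to the contexts that are not doubled. The conditions say that specified values of the linear maps $\kappa$ and $\lambda$ vanish. Contexts and edge terms involve only values of variables in $\mathbf W$.

Let $M=|\mathcal X_{\mathbf A}||\mathcal X_{\mathbf W}|\ge2^{|\mathbf W|}$ be the number of table entries. There are at most $M^2$ contexts, and (3) has at most $M$ summands. Equation (4) produces at most $M^3$ labellings. Every later labelling is a restriction of one of these, so at most $M^5$ edge terms occur. Each is rewritten at most once per leaf. Over a common denominator, the arithmetic consists of polynomially many additions and subtractions. The graph tests are polynomial by Lemma 1. ∎

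**Proof of Theorem 2.** Lemmas 2 and 3 are identities in the response functions, and Lemma 1 uses only positivity and the factorization of $Q$. All three hold for single-world models. Add the requirement on labels to the definition of a good term. For such a term, all arguments in a summand of (1) are restrictions of one assignment to $\mathbf V$. The summand therefore factorizes over districts, and (6) follows as before.

Every model of Section 2.1 is a single-world model, so condition 1 remains necessary. If some bad term has a nonzero coefficient, choose $t$, $S$ and $\delta_V$ as in the proof of Theorem 1. If $t$ fails condition 2 or 3, Steps 2 and 3 apply unchanged.

Otherwise two edges leaving one treatment carry different labels. Take $\mu_V$ and signed measures $\tau_V$ representing $\delta_V$ as in Lemma 5. For small $\varepsilon$, consider the law

$$\bigotimes_V\mu_V+\varepsilon\bigotimes_{V\in S}\tau_V\otimes\bigotimes_{V\notin S}\mu_V.$$

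For every $v$, some $V\in S$ has $v_{\mathrm{pa}(V)}\ne x_V(b,e)$, so that $\delta_V(\cdot\mid v_{\mathrm{pa}(V)})=0$. The joint law of $(R_V(v_{\mathrm{pa}(V)}))_{V\in\mathbf V}$ thus does not depend on $\varepsilon$. These laws are therefore single-world models with the same data. By maximality of $S$ and (8), $h$ changes by $\varepsilon\lambda(t)$. ∎

**Proof of Proposition 1.** (a) Given a 3-CNF formula with $m$ clauses, take isolated binary covariates $X_1,\dots,X_n$, isolated binary treatments $C_1,\dots,C_m$, and binary $A,Y$ with $A\to Y$ and $A\leftrightarrow Y$. Assign $C_j=1$ exactly when $X$ satisfies clause $j$ and, if $j>1$, $C_{j-1}$ was assigned 1. Assign $A=1$ if $C_m$ was assigned 1, and keep its natural value otherwise.

The response is $(1-\theta)p(Y)+\theta\,p(Y(1))$, where $\theta$ is the observable probability that $X$ satisfies the formula. By positivity, $\theta=0$ exactly when the formula is unsatisfiable. By Theorem 1, $p(Y(1))$ is not identified, since $\{Y\}$ is inaccessible. So the response is identified exactly when the formula is unsatisfiable.

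(b) Take the edges $A\to U$, $U\to L_1$, $U\to L_2$ and $B\to Y$, with no bidirected edges and with observational data. All variables except $U$ take values in $\{0,1\}$. Assign $1-A^0$ to $A$. Assign $B=1$ with probability $(1+L_1^0L_2^1-L_1^1L_2^0)/2$. An extra isolated treatment can record $(L_1^0,L_2^0)$ and relay it to the rule for $B$, so that no rule reads both copies of a variable.

Put $m_i(u)=p(L_i=1\mid u)$ and $k(u,u')=m_1(u)m_2(u')-m_1(u')m_2(u)$. The response is

$$\tfrac{1+\eta}2\,p(y\mid B=1)+\tfrac{1-\eta}2\,p(y\mid B=0),\qquad\eta=E[k(U^0,U^1)].$$

If $U$ is binary, then $\eta=k(0,1)\big(P(U^0=0)-P(U^1=0)\big)$. This is identified, because $P(U^1=0)=\sum_a p(a)\,p(U=0\mid A=1-a)$.

If $U$ is ternary, perturb a positive law of $(R_U(0),R_U(1))$ by $+\varepsilon$ at $(0,1),(1,2),(2,0)$ and by $-\varepsilon$ at the reversed pairs. The data are unchanged, while $\eta$ changes by

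$$2\varepsilon\,\big(p(A=0)-p(A=1)\big)\big(k(0,1)+k(1,2)+k(2,0)\big).$$

This is nonzero when $A$ is not uniform and the three points $(m_1(u),m_2(u))$ are not collinear. If $Y$ depends on $B$, the response changes as well. ∎
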